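\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}

\title{A dichotomy for interaction models of categorical and ordinal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which models of categorical and ordinal variables can avoid the summation over all states.
We consider families of distributions, with a common number $k$ of categories, that depend analytically on interaction parameters of arbitrary order.
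We assume that they respect relabeling of the variables, are positive when all parameters vanish, and make two groups of variables independent when no interaction connects them.
We prove that every such family is of one of two kinds.
In the first kind, the generic member is given by a Pfaffian formula, possibly with complex entries, and marginalization and conditioning produce only $O(n^2)$ dimensions on $n$ variables.
In the second kind, these operations produce at least $2^n-1$ dimensions.
Its exact marginal probabilities also have no polynomial-size circuits that are analytic at the origin, unless the permanent has circuits of subexponential size.
Finally, we show that a real Pfaffian distribution reproduces any consistent system of two-way tables in which the total dependence of each variable on the others is less than $1/(2k\log 4nk)$.
\end{abstract}

\noindent\textbf{Keywords:} Grassmann distribution, Pfaffian, exact marginalization, log-linear model

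\section{Introduction}
Survey answers, ratings and genetic sequences are recorded as categorical or ordinal variables, often many at a time.
For continuous data, the normal distribution provides a model whose marginal and conditional distributions are obtained by linear algebra.
A counterpart for qualitative data has long been sought.

The usual candidates lack some of its properties.
The log-linear model with two-way interactions~\cite{Agresti} is closed under conditioning but not under marginalization~\cite{CoxWermuth}, and its normalizing constant is a sum of exponentially many terms.
Models that threshold a latent normal vector are closed under marginalization, but their probabilities are high-dimensional integrals.
Latent class models are easy to evaluate, but they need more and more classes to describe many unrelated associations.

Determinants provide an exception.
The Grassmann distribution for binary variables~\cite{Arai2021}, which is a determinantal point process with a nonsymmetric kernel, is closed under both operations and has explicit marginals.
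Borodin and Rains~\cite{BorodinRains} studied these closure properties for determinantal and Pfaffian processes.
Arai~\cite{Arai2023} extended the Grassmann distribution to categorical and ordinal variables through a structured parameter matrix.
In that structure, the cross-covariance matrix between the dummy variables of two features has rank at most one, and the fit was found to fall behind that of the log-linear model as the number of levels grows.
This leaves two questions.
Is there some other mechanism, perhaps involving interactions of higher order, that gives exact marginals?
Does exact marginalization force a rank restriction on the two-way tables?

Existing hardness results do not answer the first question.
Dichotomies for partition functions~\cite{BulatovGrohe}, and the recent ones for Holant problems~\cite{LiuMengWang,HolantAll}, concern sums of products of fixed local factors.
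The hardness of marginalizing categorical generating circuits~\cite{AgarwalBlaser,Broadrick} concerns one particular representation.
To rule out models that nobody has written down yet, one needs a statement that assumes no formula for the probabilities.

We prove such a statement for the analytic models of Definition~\ref{def:model}, whose main requirement is that unconnected groups of variables be independent.
Either the generic member of the model has a Pfaffian form, or the model fails in two ways.
Its conditional distributions then fill exponentially many dimensions, and polynomial-size circuits for its exact marginals, analytic at the origin, would give subexponential circuits for the permanent.
The answer to the second question is negative: a Pfaffian distribution reproduces arbitrary consistent two-way tables under an explicit condition of weak dependence.

The proof uses several known ideas.
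The passage from injective maps to homomorphisms is standard in graph theory~\cite{Lovasz}, and isolating one homomorphism count to prove hardness is the method of Curticapean, Dell and Marx~\cite{CDM}.
We recover matrices from traces in the manner of the theory of pseudo-representations~\cite{Taylor}.
Regts and Sevenster~\cite{RegtsSevenster} characterized the graph parameters that come from symplectic invariants by linear identities, or by a rank condition.
In our setting, the corresponding identities have to be derived from the law of total probability.

Section~\ref{sec:main} states and proves the dichotomy and gives examples.
Section~\ref{sec:flex} treats two-way tables, and Sec.~\ref{sec:conclusion} concludes.
The appendices contain the algebraic part of the proof and the Pfaffian formulae.

Throughout, $k\ge2$ is fixed, $K=\{0,\dots,k-1\}$, $r=\binom k2$ and $[n]=\{1,\dots,n\}$.
We assume no symmetry among the categories, so nominal and ordinal scales are both covered.

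\section{Dichotomy for categorical and ordinal variables}\label{sec:main}

\subsection{Statement of the result}
Fix a set of \emph{colors}, which name the kinds of parameters.
Each color has an order $\ge1$, and there are finitely many colors of each order.
For a finite set $V$ of \emph{sites}, a parameter vector $\theta$ has one real coordinate $\theta_{c,\mathbf v}$ for each color $c$ and each ordered tuple $\mathbf v$ of distinct sites whose length is the order of $c$.

\begin{definition}\label{def:model}
An \emph{interaction model} assigns to each finite set $V$ a connected open parameter set $\Theta_V\ni0$ and distributions $p_V(\xi\mid\theta)$ on $K^V$, real analytic in $\theta\in\Theta_V$, such that the following hold.
\begin{enumerate}
\item[(M1)] Every bijection $V\to V'$ carries $p_V$ to $p_{V'}$.
\item[(M2)] Let $V$ be the disjoint union of $V'$ and $V''$. If $\theta$ is near $0$ and vanishes on all tuples that meet both parts, then $p_V$ is the product of $p_{V'}$ and $p_{V''}$ at the restricted parameters.
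\item[(M3)] The numbers $\pi_a=p_{\{v\}}(a\mid0)$, $a\in K$, are positive.
\end{enumerate}
\end{definition}

The parameters need not be identifiable.
For instance, a symmetric interaction can be written as $\theta_{ij}+\theta_{ji}$.

We measure the size of a model by $d(n)$, the largest rank of the Jacobian of a map
\[
\theta\longmapsto p_V(\xi_S=\cdot\mid \xi_T=b,\ \theta),\qquad |S|=n,\quad S\cap T=\emptyset .
\]
The maximum is over all $V,S,T,b$ and all $\theta$ at which the map is defined.
The variables outside $S\cup T$ are summed out.

We call the model \emph{tractable} if every marginal probability $p_V(\xi_T=b\mid\theta)$ is computed near $\theta=0$ by a circuit whose size is bounded by a fixed polynomial in $|V|$.
The inputs are coordinates of $\theta$ and real constants.
A gate may apply any function of at most two arguments that is real analytic at the values these arguments take when $\theta=0$.

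For skew-symmetric matrices of equal size, put
\begin{equation}\label{eq:pf}
\pf(\Sigma,B)=\sum_{I}\Pf\Sigma_{II}\,\Pf B_{II},\qquad\text{so that}\qquad \pf(\Sigma,B)^2=\det(1-\Sigma B).
\end{equation}
The sum is over index sets of even size, and the empty set contributes $1$.
This is the relative Pfaffian~\cite{JLW}.
We identify an $m\times m$ skew-symmetric matrix $B$ with the form $\beta=\sum_{i<j}B_{ij}\psi_i\psi_j$ in Grassmann numbers $\psi_1,\dots,\psi_m$.

\begin{definition}
A \emph{code} of size $m$ for a vector $q=(q(a))_{a\in K}$ is a list of $m\times m$ skew-symmetric matrices $B(a)$ whose forms satisfy
\begin{equation}\label{eq:code}
\sum_{a\in K}q(a)\exp\beta(a)=1 .
\end{equation}
A distribution on $K^n$ is \emph{Pfaffian} if there are positive probability vectors $q_j$, complex codes $B_j$ of size $m$ for them, and a complex skew-symmetric $nm\times nm$ matrix $\Sigma$ such that
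\begin{equation}\label{eq:pfdist}
p(\xi)=\prod_{j=1}^n q_j(\xi_j)\cdot\pf\bigl(\Sigma,\,B_1(\xi_1)\oplus\dots\oplus B_n(\xi_n)\bigr).
\end{equation}
\end{definition}

Marginalization deletes blocks of $\Sigma$, and conditioning takes a Schur complement (Appendix~\ref{app:formulae}).
Given $q$, $B$ and $\Sigma$, each marginal probability therefore costs $O(n^3m^3)$ operations.

\begin{theorem}\label{thm:main}
Every interaction model satisfies exactly one of the following.
\begin{enumerate}
\item[\textup{(A)}] For every $V$, the distribution $p_V(\cdot\mid\theta)$ is Pfaffian with $m\le k^3$ for all $\theta\in\Theta_V$ outside the zero set of a nonzero analytic function.
Moreover, $d(n)\le k^7n^2$ for every $n$.
\item[\textup{(B)}] We have $d(n)\ge2^n-1$ for every $n$.
Moreover, if the model is tractable, then the $n\times n$ permanent has real arithmetic circuits of size $2^{o(n)}$.
\end{enumerate}
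\end{theorem}

Such circuits for the permanent are believed not to exist, and under this hypothesis every tractable model is of kind (A).
The dimension bounds need no hypothesis.
They show that no model has, for example, cubic growth of $d(n)$.
For binary variables, the conditional distributions of a model of kind (B) contain an open subset of the whole probability simplex.

The proof expands the log-probability in diagrams.
One pattern in these diagrams, called a tripod, decides between the two kinds.
Propositions~\ref{prop:dim} and~\ref{prop:hard} give (B) when it occurs, and Proposition~\ref{prop:pfaffian} gives (A) when it does not.
The two dimension bounds are incompatible for large $n$, so these propositions prove the theorem.

\subsection{Expansion in diagrams}
A \emph{diagram} $H$ has finitely many vertices and edges.
Each edge has a color and an ordered tuple of distinct vertices of the corresponding length.
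Parallel edges are allowed, and every vertex lies on an edge.
Each vertex $u$ has a label $\ell(u)\in K\cup\{\circ\}$.
It is \emph{active} if $\ell(u)\in K$ and \emph{passive} otherwise.
The \emph{incidence graph} joins each edge to its vertices, and $H$ is connected if this graph is.
Automorphisms act on both vertices and edges.

Give each site $v\in V$ weights $x_{v,\ell}$, $\ell\in K\cup\{\circ\}$.
The weights are \emph{admissible} if they are nonnegative integers with $\sum_{a\in K}x_{v,a}\le x_{v,\circ}$.
For such weights, replace $v$ by $x_{v,\circ}$ copies.
Give each tuple of copies the parameter of the underlying tuple of sites, with the convention that $\theta_{c,\mathbf v}=0$ if $\mathbf v$ repeats a site.
Let $\mathcal E$ be the event that, for all $v$ and $a$, a designated set of $x_{v,a}$ copies of $v$ takes the value $a$, these sets being disjoint.
We regard
\[
F(\theta,x)=\log \Pr(\mathcal E)-\sum_{v,a}x_{v,a}\log\pi_a
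\]
as a Taylor series at $\theta=0$.

\begin{lemma}\label{lem:expansion}
There are real numbers $w(H)$, depending only on the model, such that
\begin{equation}\label{eq:expansion}
F(\theta,x)=\sum_{H\ \mathrm{connected}}\frac{w(H)}{|\Aut H|}\sum_{\phi}\theta^\phi x^\phi .
\end{equation}
Here $H$ runs over isomorphism classes, $\phi$ runs over all maps from the vertices of $H$ to $V$, $\theta^\phi$ is the product of the parameters of the images of the edges, and $x^\phi=\prod_u x_{\phi(u),\ell(u)}$.
\end{lemma}

\begin{proof}
First let all $x_{v,\circ}=1$.
The constant term of $F$ is zero.
A monomial in $\theta$ is a multiset of edges.
By (M2), its coefficient vanishes unless these edges are connected, and it depends only on the sites that they touch.
Each such site is unobserved or is observed at some $a$, and any function of this status is a linear combination of the $x_{v,\ell}$.
Together with (M1), this gives a formula like \eqref{eq:expansion} with $\phi$ restricted to injective maps.

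M\"obius inversion over partitions of the vertex set replaces injective maps by all maps from quotients of $H$.
A quotient that repeats a vertex within an edge contributes zero.
A product of weights at one site is either zero or again one of those weights.
The remaining quotients are thus connected diagrams, and each arises from finitely many $H$.
This proves \eqref{eq:expansion} when all $x_{v,\circ}=1$.
The general case follows by applying it to the set of copies and summing over the copies of each site.
\end{proof}

We say that a connected diagram \emph{occurs} if $w(H)\ne0$.
We extend $w$ multiplicatively to disconnected diagrams.

Every Taylor coefficient in \eqref{eq:expansion} is a polynomial in $x$, and admissible weights are Zariski dense.
We may therefore allow arbitrary weights, and polynomial identities persist.
In particular, summing over the value of an unobserved copy of $v$ gives
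\begin{equation}\label{eq:total}
\sum_{a\in K}\pi_a\exp F(\theta,x+e_{v,a})=\exp F(\theta,x),
\end{equation}
where $e_{v,a}$ is a coordinate vector.

Individual weights $w(H)$ can be read off as follows.
To \emph{split} a vertex is to partition the edge ends at it into nonempty blocks and to give each block its own vertex.
To use a diagram $G$ as a \emph{template}, take its vertices as sites and give each edge $e$ an indeterminate $\eta_e$.
Let $\theta_{c,\mathbf v}$ be the sum of $\eta_e$ over the edges with color $c$ and tuple $\mathbf v$.
Then
\begin{equation}\label{eq:template}
\Bigl[\prod_e\eta_e\Bigr]\exp F=\sum_{G'}w(G')\,x^{G'} .
\end{equation}
The brackets denote a coefficient, $G'$ runs over all ways of splitting the vertices of $G$ and labeling the pieces, and $x^{G'}$ is the product of the weights of the pieces.
For $F$ in place of $\exp F$, only connected $G'$ are included.
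We \emph{keep} a vertex $u$ by giving it an indeterminate weight $x_u$ on its own label, giving it weight zero on the other labels, and extracting the first power of $x_u$.
A kept vertex is neither split nor relabeled.

For a set $S$ of vertices, an \emph{$S$-bridge} is a class of edges under the equivalence relation generated by sharing a vertex outside $S$, together with the vertices of those edges.
Its vertices outside $S$ are \emph{interior}.
A \emph{rooted diagram} is a connected diagram with one distinguished unlabeled vertex, the root; a bare root is also allowed.
It is determined by the multiset of its bridges relative to the root.

For a rooted diagram $G$ and $y=(y_a)_{a\in K}$, let $Z_G(y)=\sum w(G')y^{G'}$, summed over the splittings of the root into active vertices.
Apply \eqref{eq:total} and \eqref{eq:template} with passive weight zero at the root, keeping all other vertices.
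This gives
\begin{equation}\label{eq:harmonic}
\sum_a\pi_aZ_G(y+e_a)=Z_G(y).
\end{equation}
Introduce an indeterminate $\mu_P$ for each rooted diagram $P$ with one bridge, and let $\mu^G$ be the product over the bridges of $G$.
The exponential formula gives
\begin{equation}\label{eq:C}
\sum_{G\ \mathrm{rooted}}\frac{\mu^G}{|\Aut G|}Z_G(y)=e^{C(y)},\qquad
C(y)=\sum_{H\ \mathrm{connected}}\frac{w(H)}{|\Aut H|}\sum_{T}y^T\mu^{H/T}.
\end{equation}
Here $T$ runs over the nonempty sets of active vertices that meet no edge twice, $y^T=\prod_{u\in T}y_{\ell(u)}$, and $H/T$ is obtained by collapsing $T$ to a root.
Thus
\begin{equation}\label{eq:Charm}
C(0)=0,\qquad \sum_a\pi_a\,e^{C(y+e_a)-C(y)}=1 .
\end{equation}

\begin{lemma}\label{lem:replicate}
Suppose that $H$ occurs, $v$ is an active vertex of $H$, and $P$ is a $\{v\}$-bridge.
For every $N$ there are an occurring diagram $H'$ and a set $T$ as in \eqref{eq:C} such that $H'/T$ has at least $N$ bridges isomorphic to $P$.
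\end{lemma}

\begin{proof}
Set $\mu_{P'}=0$ unless $P'$ is a $\{v\}$-bridge of $H$.
If the claim fails, then $C$ is a polynomial in $\lambda=\mu_P$.
Its coefficients lie in the integral domain of power series over $\R[y]$ in the other $\mu_{P'}$.
Write $C=C^0+C^+$, where $C^0$ is the value at $\lambda=0$, and write $\Delta_aC=C(y+e_a)-C(y)$.
Then \eqref{eq:Charm} reads
\[
\sum_a\bigl(\pi_ae^{\Delta_aC^0}\bigr)e^{\Delta_aC^+}=1 .
\]
The coefficients in parentheses have positive constant terms, so no nonempty sum of them vanishes.
Exponentials of distinct polynomials in $\lambda$ without constant term are linearly independent over any field of characteristic zero.
Hence $\Delta_aC^+=0$ for every $a$.
The coefficients of $C^+$ are polynomials in $y$, so they are constant, and $C(0)=0$ gives $C^+=0$.
However, the monomial $y_{\ell(v)}\mu^{H/\{v\}}$ determines $H$, and its coefficient in $C^+$ is a positive multiple of $w(H)$.
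This is a contradiction.
\end{proof}

The following fact about weighted power sums is used for both kinds of models.

\begin{lemma}\label{lem:power}
Let $q_a$, $a\in K$, be elements of a field such that no nonempty sum of them vanishes.
The ideal generated by $\sum_aq_aX_a^d$, $1\le d\le k$, contains every monomial of degree greater than $r=\binom k2$.
\end{lemma}

\begin{proof}
At a common zero over the algebraic closure, group together the equal nonzero coordinates.
By the Vandermonde determinant, the sum of $q_a$ over each group vanishes.
So the origin is the only common zero, and the $k$ forms are a regular sequence.
The quotient ring has Hilbert series $\prod_{d=1}^k(1+s+\dots+s^{d-1})$, which has degree $r$.
\end{proof}

\subsection{Models with a tripod}
A \emph{tripod} is a subtree of the incidence graph with exactly three leaves, all of which are active vertices.
In this subsection, we assume that some occurring diagram contains a tripod.

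A set $S$ of active vertices in an occurring diagram $H$ is \emph{rigid} if it has three properties.
Its vertices have a common label.
They all lie on one $S$-bridge.
Finally, no diagram obtained by a proper splitting of vertices of $S$, with labels preserved, occurs.
Nonempty subsets of rigid sets are rigid.

\begin{lemma}\label{lem:rigid}
There are rigid sets of every size.
\end{lemma}

\begin{proof}
Let $v$ be a leaf of a tripod.
The tripod lies in one $\{v\}$-bridge $P$.
Lemma~\ref{lem:replicate} gives an occurring diagram $H'$ with $N$ copies of $P$, and each copy contains a tripod.
Two of these tripods can share only their leaf in $T$, so their union is a forest.
Extend it to a spanning tree of the incidence graph, and repeatedly delete leaves that are not active vertices.
The tripods survive.
The remaining tree has at least $N$ nodes of degree at least three, and hence more than $N$ leaves.

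Choose a set $S$ of at least $N/k$ leaves with a common label.
The tree shows that they lie on one $S$-bridge.
Among the occurring diagrams obtained from $H'$ by splitting vertices of $S$ with labels preserved, choose one with the most vertices.
Replace each vertex of $S$ by one of its pieces on that bridge.
The resulting set is rigid.
\end{proof}

\begin{proposition}\label{prop:dim}
If a tripod occurs, then $d(n)\ge2^n-1$ for every $n$.
\end{proposition}

\begin{proof}
Take a diagram $H$ with a rigid set of size $n$ and label $a$, and identify this set with $[n]$.
For each nonempty $S\subseteq[n]$, take a copy $H_S$ of $H$, an $S$-bridge $P_S$ of it that contains $S$, and an edge $e_S$ of $P_S$.
Form a template by attaching each $H_S$, along $S$ only, to a common set of sites $[n]$.
Then replace $P_S$ by $\lambda_S$ copies with disjoint interiors.
The copies share their parameters $\eta_e$ and their vertex weights.

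The series $F$ is a sum over maps of diagrams into the template with one copy of each $P_S$.
A map has the extra factor $\prod_S\lambda_S^{\nu_S}$.
Here $\nu_S$ is the number of classes of edges mapped to $P_S$, where edges are related when they share a vertex mapped to the interior of $P_S$.
Indeed, each class chooses its copy independently.

For $T\subseteq[n]$, let $F_T$ be the value of $F$ when $x_{i,a}=1$ for $i\in T$ and all other active weights on $[n]$ are zero.
Suppose that the weights are admissible and that $x_{i,\circ}\ge1$ on $[n]$.
Up to a constant, $F_T-F_\emptyset$ is then the logarithm of the conditional probability that $\xi_i=a$ for all $i\in T$, where $\xi_i$ is a fixed copy of $i$.
All these functions depend on one conditional distribution of $n$ variables.
If $d(n)<2^n-1$, the chain rule gives
\begin{equation}\label{eq:jac}
\det\left[\frac{\partial(F_T-F_\emptyset)}{\partial\eta_{e_S}}\right]_{T,S\ne\emptyset}=0 .
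\end{equation}
The Taylor coefficients of this determinant are polynomials in the remaining weights and in the $\lambda_S$.
So \eqref{eq:jac} holds for arbitrary values of them.

Set $x_{i,\circ}=0$ on $[n]$.
Column $S$ is divisible by $\lambda_S$.
Divide by it, and then set every $\lambda_{S'}=0$.
Now the variables $\eta_e$ with $e\in P_S$ appear only in column $S$.
We may therefore extract from that column the coefficient of $\prod_{e\in P_S\setminus\{e_S\}}\eta_e$ at $\eta_{e_S}=0$, and the determinant is still zero.

Every remaining term in column $S$ uses all edges of $P_S$, and so it has a vertex over each $i\in S$.
All weights at a site $i\in[n]\setminus T$ are zero.
Hence the entry $(T,S)$ vanishes unless $S\subseteq T$, and the matrix is triangular.
In the entry $(S,S)$, extract each other edge variable of $H_S$ once, keep the vertices of $H_S$ outside $S$, and set all other variables to zero.
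By \eqref{eq:template}, the result is the total weight of the connected splittings of $H_S$ at $S$ with label $a$.
By rigidity, this is $w(H)\ne0$.
All diagonal entries are thus nonzero, which is a contradiction.
\end{proof}

Large rigid sets do not by themselves imply hardness, since they can lie in trees.
We next show that dense diagrams must occur too.
Two vertices are \emph{adjacent} if they lie on a common edge, and minors refer to this adjacency.

\begin{lemma}\label{lem:minor}
For every $t$, some occurring diagram has the complete graph on $t$ vertices as a minor.
\end{lemma}

\begin{proof}
\emph{Step 1: caps.}
Let all but finitely many $\mu_P$ be zero.
Suppose that a diagram is complete except for a nonempty set $I$ of loose edge ends, no two on the same edge.
To \emph{cap} $I$ with label $b$, choose a rooted diagram $G$, attach $I$ to its root, and split the root into vertices of label $b$.
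The new vertices and the rest of $G$ form the cap.
We require each component of the cap to receive an end from $I$.
Let $\Gamma_b(I)$ be the formal sum of all these choices, with coefficients $\mu^G/|\Aut G|$.

Without the requirement, the additional components would multiply the total weight by $e^{C(e_b)}$, by \eqref{eq:C}.
The right side of \eqref{eq:harmonic} vanishes at $y=0$ when the root lies on an edge.
Summing \eqref{eq:harmonic} over the choices of $G$ therefore gives
\begin{equation}\label{eq:cap}
\sum_bq_b\,\Gamma_b(I)\equiv0,\qquad q_b=\pi_be^{C(e_b)} .
\end{equation}
The sign $\equiv$ means that the total weights agree, whatever the rest of the diagram is.

\emph{Step 2: joining caps.}
Let $I_1,\dots,I_{r+1}$ be disjoint nonempty sets of loose ends, with no two ends on the same edge.
Put $\Gamma_{b,i}=\Gamma_b(I_i)$, and let a product mean that the sets are capped separately.
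Call a cap \emph{joining} if one of its components receives ends from two different $I_i$.
For nonempty $J\subseteq[r+1]$, the terms of $\Gamma_b(\bigcup_{i\in J}I_i)$ that are not joining sum to $\prod_{i\in J}\Gamma_{b,i}$.
By \eqref{eq:cap}, $\sum_bq_b\prod_{i\in J}\Gamma_{b,i}$ is equivalent to a sum of joining caps.

The $q_b$ have positive constant terms.
After clearing denominators, Lemma~\ref{lem:power} gives, for each $a$, an identity
\[
c\,X_a^{r+1}=\sum_dg_d(X)\sum_bq_bX_b^d
\]
over $\R[[\mu]]$ with $c\ne0$.
Substitute $X_b=\sum_iz_i\Gamma_{b,i}$ and extract the coefficient of $z_1\cdots z_{r+1}$.
We obtain
\begin{equation}\label{eq:join}
c\,(r+1)!\prod_{i=1}^{r+1}\Gamma_{a,i}\equiv\text{a sum of joining caps}.
\end{equation}

\emph{Step 3: a building block.}
By Ramsey's theorem, choose $N>r$ so that every graph on $N$ vertices has a clique of size $t$ or an independent set of size $r+1$.
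Put $L=\binom{N-1}{r}$.
Take a diagram $H$ with a very large rigid set $S_0$ of label $a$.
For each $S_0$-bridge with at least two vertices in $S_0$, choose one pair of these vertices.
The chosen pairs are joined by paths with disjoint interiors.
If they form a clique of size $t$, we are done.

Otherwise, Ramsey's theorem gives a proper subset $S\subset S_0$ of size $L$ that contains no chosen pair.
Every $S_0$-bridge with at least two vertices in $S_0$ then meets $S_0\setminus S$.
Since one bridge contains all of $S_0$, the bridges that meet $S_0\setminus S$ merge into a single $S$-bridge $P$ containing $S$.
The interior of $P$ is nonempty and connected, and it meets every edge of $P$.
Every other $S$-bridge contains exactly one vertex of $S$; call these bridges \emph{pendant}.
Deleting $S$ from $P$ leaves $L$ sets of loose ends.

\emph{Step 4: assembly.}
Take $N$ copies of $P$ with these loose ends.
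Assign the $L$ sets of ends of copy $i$ bijectively to the subsets $J\subseteq[N]$ of size $r+1$ that contain $i$.
Give each $J$ its own indeterminates $\mu$, one for each type of pendant bridge.
Cap every set of ends separately by $\Gamma_a$, using the indeterminates of its $J$.

The total weight is a product of $N$ power series.
In each factor, consider the monomial that lists the pendant bridges of $H$ at each vertex of $S$.
Its coefficient is a positive multiple of the total weight of the connected splittings of $H$ at $S$ with label $a$, which is $w(H)$ by rigidity.
So the product is nonzero.

Apply \eqref{eq:join} at each $J$ in turn.
It follows that some diagram of nonzero weight has, for every $J$, a component of a cap that joins two copies indexed by $J$.
Choose one such pair for each $J$.
The resulting graph on $[N]$ has no independent set of size $r+1$, and so it has a clique of size $t$.
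Different pairs use disjoint caps.
The interiors of these $t$ copies, with the caps between them, give the required minor in one component of the diagram.
That component occurs.
\end{proof}

\begin{proposition}\label{prop:hard}
If a tripod occurs and the model is tractable, then the $n\times n$ permanent has real arithmetic circuits of size $2^{o(n)}$.
\end{proposition}

\begin{proof}
Fix $t\ge2$ and take $H$ from Lemma~\ref{lem:minor}.
Since $H$ is connected, its vertices can be partitioned into connected sets $U_1,\dots,U_t$ that are pairwise adjacent.
Assign each pair $f<g$ to an edge that meets $U_f$ and $U_g$.
We first compute the clique polynomial
\[
Q_{t,N}(X)=\sum_{i_1,\dots,i_t\in[N]}\ \prod_{f<g}X^{fg}_{i_fi_g}.
\]

Take sites $(u,i)$, where $u$ is a vertex of $H$ and $i\in[N]$, with weights that do not depend on $i$.
Consider an edge $e$ and a choice of indices $i_f$ for the sets $U_f$ that it meets.
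This determines a tuple of sites.
Add to its parameter, in the color of $e$, the product of $\eta_e$ and the $X^{fg}_{i_fi_g}$ for the pairs assigned to $e$.
Extract $\prod_e\eta_e$ from $F$ and keep every $u$.
By \eqref{eq:expansion} and the connectedness of the $U_f$, the result is $w(H)Q_{t,N}(X)$.

The coefficient of $\prod_e\eta_e$ is a polynomial in the weights, whose degree and number of variables are bounded in terms of $H$.
By interpolation, each of its coefficients is a linear combination of its values at finitely many admissible weights, chosen independently of $N$.
At such weights, $F$ is, up to a constant, the logarithm of a marginal probability on $O_H(N)$ sites.
Run the circuit for this probability, followed by a logarithm, in the algebra $\R[X][\eta]/(\eta_e^2:e\in H)$.
Every intermediate value is a real constant plus a nilpotent element.
Each gate can thus be replaced by its Taylor polynomial, at the cost of $O_H(1)$ arithmetic operations.
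Each input also costs $O_H(1)$.
Hence $Q_{t,N}$ has circuits of size $O_t(N^c)$, where $c$ does not depend on $t$.

For the permanent, pad the matrix so that $t$ divides $n$, and divide its rows into $t$ equal blocks.
Let the indices be the sets of $n/t$ columns, so that $N\le(et)^{n/t}$.
Let $X^{fg}$ indicate that two sets are disjoint.
For each $f$, multiply the permanent of row block $f$ and column set $i_f$ into one factor that involves $i_f$.
Then $Q_{t,N}$ is the permanent.
The small permanents cost $N2^{n/t}n^{O(1)}$ operations in total by Ryser's formula.
The whole circuit has size $O_t(2^{O(n\log t/t)})$, with an absolute constant in the exponent once the model is fixed.
Since $t$ is arbitrary, the claim follows.
\end{proof}

\subsection{Models without a tripod}

\begin{proposition}\label{prop:pfaffian}
If no occurring diagram contains a tripod, then \textup{(A)} holds.
\end{proposition}

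\begin{proof}
\emph{Step 1: only cycles occur.}
Let $H$ occur, and let $A\ne\emptyset$ be its set of active vertices.
The \emph{shadow} of $H$ is the graph on $A$ that joins two vertices when they lie on a common $A$-bridge.
It is connected.
An $A$-bridge with three active vertices would contain a tripod.
So would the union of the bridges at a vertex with three neighbors in the shadow.
Thus every $A$-bridge has at most two active vertices, and the shadow is a path or a cycle.

Suppose that it is a path with at least three vertices and with ends $v$ and $u$.
Apply Lemma~\ref{lem:replicate} to the $\{v\}$-bridge containing $u$, with $N=3$.
In the shadow of the new diagram, each of the three copies of $u$ has degree one.
This is impossible in a path or a cycle.
Hence the shadow is a single vertex or a cycle, where we regard a single edge as a cycle of length two.

\emph{Step 2: a trace on words.}
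Fix $V$ and set all passive weights to one.
Diagrams without active vertices contribute zero in total, because $F=0$ when nothing is observed.
Call $\alpha=(v,a)\in V\times K$ a \emph{letter}.
In a term $(H,\phi)$ of \eqref{eq:expansion}, each active vertex $u$ carries the letter $(\phi(u),\ell(u))$.
A cycle of length $h\ge2$ can be read as a word in $2h$ ways, by choosing a starting point and a direction.
For a word $\omega$ of length at least two, define
\[
\tau(\omega)=-\sum_{H,\phi}\frac{w(H)}{|\Aut H|}\,\theta^\phi\cdot\#\{\text{readings of $(H,\phi)$ equal to }\omega\}\in\R[[\theta]] .
\]
This function is invariant under rotation and reversal of $\omega$.
Its order in $\theta$ is at least $h/2$, so it extends linearly to infinite sums of words.
Equation \eqref{eq:expansion} becomes
\begin{equation}\label{eq:cycles}
F=\sum_\alpha f_\alpha x_\alpha-\sum_{h\ge2}\frac1{2h}\,\tau\Bigl(\Bigl(\sum_\alpha x_\alpha\,\alpha\Bigr)^h\Bigr)
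\end{equation}
for some series $f_\alpha$.

Put $X_\alpha=\alpha+\alpha^2+\alpha^3+\cdots$, and let $q_v(a)=\pi_a\exp F(\theta,e_{v,a})$ be the one-way marginal probability.
Here and below the passive weights are suppressed.
We group the letters of a cyclic word into maximal runs.
If a word of length $h$ has $d\ge2$ runs, then exactly $d$ of its $h$ rotations begin at the start of a run.
Therefore \eqref{eq:cycles} gives
\begin{equation}\label{eq:joint}
p_V(\xi\mid\theta)=\prod_vq_v(\xi_v)\cdot\exp\Bigl(-\sum_{d\ge2}\frac{\sigma_d(\xi)}{2d}\Bigr),\qquad
\sigma_d(\xi)=\sum\tau\bigl(X_{v_1,\xi_{v_1}}\cdots X_{v_d,\xi_{v_d}}\bigr),
\end{equation}
where the last sum is over $v_1\ne v_2\ne\dots\ne v_d\ne v_1$.

\emph{Step 3: the identity satisfied by the trace.}
Let $u=\sum_\omega u_\omega\omega$ be a possibly infinite real combination of nonempty words that is invariant under reversal.
We claim that, for every site $v$,
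\begin{equation}\label{eq:traceid}
\sum_aq_v(a)\exp\Bigl(-\sum_{d\ge1}\frac{s^d}{2d}\,\tau\bigl((X_{v,a}u)^d\bigr)\Bigr)=1 .
\end{equation}
In \eqref{eq:C}, substitute $\mu_P=\sum_\phi\theta^\phi\chi(P,\phi)$, where $\phi$ maps the vertices of $P$ to $V$ and the root to $v$.
Take $\chi=1$ if $P$ has no active interior vertex.
Take $\chi=su_\omega$ if its active interior vertices induce a path that reads $\omega$ in the shadow, formed with the root regarded as active.
Take $\chi=0$ otherwise.

Now $C(e_a)$ is a sum over terms $(H,\phi)$ with a nonempty marked set $T$ of vertices that carry the letter $(v,a)$.
The terms in which all active vertices are marked sum to $F(\theta,e_{v,a})$.
In any other term, $d\ge1$ marked runs alternate with $d$ unmarked arcs around the shadow.
Each arc lies in its own $T$-bridge and contributes $su_\omega$, where $\omega$ is its word.
Counting rotations as before, these terms sum to the exponent in \eqref{eq:traceid}.
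The claim is thus \eqref{eq:Charm} at $y=0$.

\emph{Step 4: matrices.}
Let $\KK$ be an algebraic closure of the fraction field of $\R[[\theta]]$.
Regard $\tau$ as a $\KK$-linear function on noncommutative polynomials in the $X_\alpha$.
Each coefficient of $s$ in \eqref{eq:traceid} is a polynomial identity in the coefficients of $u$.
So \eqref{eq:traceid} holds for every reversal-invariant polynomial $u$ in the $X_\alpha$ over $\KK$ without constant term.
The $q_v(a)$ have positive constant terms.
Proposition~\ref{prop:rep} in Appendix~\ref{app:rep} now provides matrices $\rho(X_\alpha)$ with $\tr\rho=\tau$, and an invertible skew-symmetric $\Omega$ such that $B_v(a)=\Omega\rho(X_{v,a})$ is a code for $q_v$.

Let $\Sigma$ have zero diagonal blocks and all other blocks equal to $\Omega^{-1}$.
It is skew-symmetric.
With $B(\xi)=\bigoplus_vB_v(\xi_v)$, we have $\tr\Sigma B(\xi)=0$ and $\tr(\Sigma B(\xi))^d=\sigma_d(\xi)$ for $d\ge2$.
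By \eqref{eq:pf},
\[
\pf(s\Sigma,B(\xi))=\exp\Bigl(-\sum_{d\ge2}\frac{s^d\sigma_d(\xi)}{2d}\Bigr).
\]
The left side is a polynomial in $s$.
The right side has coefficients in $\R[[\theta]]$ whose orders tend to infinity.
We may therefore put $s=1$, and \eqref{eq:joint} gives the representation \eqref{eq:pfdist} over $\KK$.

\emph{Step 5: numerical parameter values.}
Consider the arrays $p$ that satisfy \eqref{eq:code} and \eqref{eq:pfdist} for some matrices of this size, with $q_v$ the one-way margins of $p$.
By quantifier elimination for algebraically closed fields, they form a constructible set defined over $\mathbb Q$.
Our array over $\KK$ lies in one of its pieces $\{g_1=\dots=g_l=0,\ g_0\ne0\}$.
Since $\Theta_V$ is connected, the analytic functions $g_i(p_V(\cdot\mid\theta))$, $i\ge1$, vanish identically.
The function $g_0(p_V(\cdot\mid\theta))\prod_{v,a}q_v(a)$ does not.
Wherever it is nonzero, $p_V(\cdot\mid\theta)$ is Pfaffian over $\mathbb C$.

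By Appendix~\ref{app:formulae}, we may take $m=k^3$, and the marginal and conditional distributions are Pfaffian with the same $m$.
On $n$ variables they lie in an algebraic variety of dimension at most
\[
\binom{nm}2+nk\binom m2+nk\le k^7n^2 .
\]
By continuity this holds for the exceptional $\theta$ as well, so $d(n)\le k^7n^2$.
\end{proof}

\subsection{Examples of the two kinds}\label{sec:examples}

\subsubsection{Binary variables}
For $k=2$, Eq.~\eqref{eq:code} forces $\beta(0)$ and $\beta(1)$ to be proportional and to have square zero.
We may take $m=2$, and \eqref{eq:pfdist} is a Pfaffian point process.

\subsubsection{Categorical and ordinal variables}
For $k\ge3$ there are essentially different codes.
If vectors $g(a)$ satisfy $\sum_aq(a)g(a)=0$, then
\begin{equation}\label{eq:linear}
\beta(a)=\psi_0\sum_{i\ge1}g_i(a)\psi_i
\end{equation}
is a code, because $\beta(a)^2=0$.
We call it a \emph{linear code}.
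For ordered levels, put $\omega_b=\psi_{2b+1}\psi_{2b+2}$ and choose continuation probabilities $0<h_b<1$.
In the telescoping identity
\[
1=\sum_{a=0}^{k-2}(1-h_a-\omega_a)\prod_{b<a}(h_b+\omega_b)+\prod_{b<k-1}(h_b+\omega_b),
\]
each term has the form $q(a)\exp\beta(a)$.
This gives a code whose matrices have rank up to $2(k-1)$.

The structured model of~\cite{Arai2023}, for variables of one type, is an interaction model when its parameters are measured from a block diagonal matrix that gives positive probabilities.
Its conditional distributions are Grassmann distributions of $(k-1)n$ dummy variables, so it is of kind (A).

\subsubsection{A test for kind (B)}
One derivative can certify that a model is of kind (B).
Take sites $0,1,\dots,h$ with $h\ge3$, and one parameter $\theta_j$ of order two for each pair $\{0,j\}$.
Let $L(\xi_1,\dots,\xi_h)$ be the derivative $\partial_{\theta_1}\cdots\partial_{\theta_h}$ of the log-probability at $\theta=0$, with $\xi_0$ either fixed or summed out.
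A star has no connected proper splitting.
If no tripod occurs, every term of \eqref{eq:template} for $L$ must have a passive leaf.
Then $L$ is a sum of functions, each of which omits one of its arguments.
A model for which this fails is of kind (B).

For the Ising model with $\xi_j\in\{0,1\}$ and $\xi_0$ summed out, $L$ is a constant plus $\xi_1\cdots\xi_h$ times the $h$th cumulant of $\xi_0$.
This cumulant is nonzero for $h=3$ or $h=4$.
For the probit model with zero thresholds, $\xi_0=1$ and $h=3$, the function $L$ is a nonzero multiple of $(\log\Phi)'''(0)\prod_j(2\xi_j-1)$, where $\Phi$ is the normal distribution function.
Both models are of kind (B).

\subsubsection{The independence assumption}
Condition (M2) cannot be dropped.
For binary variables, the Bahadur expansion~\cite{Bahadur} truncated at third order multiplies a fixed product distribution by a cubic polynomial.
It is tractable, it is closed under marginalization and conditioning, and $d(n)$ has order $n^3$.
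It satisfies all our assumptions except (M2).

\section{Representational flexibility}\label{sec:flex}
We now show that distributions of the form \eqref{eq:pfdist} are not subject to the rank restriction of the structured Grassmann distribution.
Let $p_{ij}$ be two-way probability tables with consistent positive one-way margins $q_1,\dots,q_n$, where $p_{ji}=p_{ij}^T$.
Define
\[
\gamma_{ij}(a,b)=\frac{p_{ij}(a,b)}{q_i(a)q_j(b)}-1,\qquad
\kappa_{ij}=\max_{a,b}|\gamma_{ij}(a,b)|,\qquad
\kappa=\max_i\sum_{j\ne i}\kappa_{ij}.
\]
We call $\kappa$ the total dependence.

\begin{proposition}\label{prop:tables}
If $\kappa<1/(2k\log4nk)$, then there is a strictly positive Pfaffian distribution, with real $\Sigma$ and real linear codes, whose two-way margins are exactly the $p_{ij}$.
\end{proposition}

\begin{proof}
We may assume $\kappa>0$.
As in the Godsil--Gutman construction for matchings~\cite{GodsilGutman}, choose independent uniform signs $\epsilon_{ij}=-\epsilon_{ji}$.
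Define skew-symmetric matrices $A$ and $M$, of sizes $n$ and $nk$, by
\[
A_{ij}=\epsilon_{ij}\sqrt{\kappa_{ij}},\qquad
M_{(i,a),(j,b)}=\epsilon_{ij}\,\gamma_{ij}(a,b)/\sqrt{\kappa_{ij}} .
\]
The entries are zero if $i=j$ or $\kappa_{ij}=0$.
Let $M_\xi$ be the principal submatrix of $M$ on the indices $(j,\xi_j)$, and put
\begin{equation}\label{eq:tables}
p(\xi)=\prod_jq_j(\xi_j)\cdot\pf(A,M_\xi).
\end{equation}
If $j\in I$, then $\Pf(M_\xi)_{II}$ is linear in its $j$th row, whose mean under $q_j$ is zero.
Summing \eqref{eq:tables} over $\xi_j$ therefore deletes the index $j$.
The total mass is one, and the two-way margins are $q_iq_j(1+\gamma_{ij})=p_{ij}$.

To put \eqref{eq:tables} in the form \eqref{eq:pfdist}, use the code \eqref{eq:linear} with $g_j(a)=e_a-q_j\in\R^k$.
Let $\Sigma$ equal $A$ on the coordinates $\psi_0$ and $-M$ on the others, with zero entries between the two groups.
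Since $g_i(a)^T\gamma_{ij}\,g_j(b)=\gamma_{ij}(a,b)$, we obtain $\det(1-\Sigma B(\xi))=\det(1-AM_\xi)$.
The two relative Pfaffians are then equal, since both are polynomials in $A$ with value one at $A=0$.

It remains to prove positivity.
We quote the inequality of Tropp~\cite[Theorem~4.1]{Tropp}: for Hermitian matrices $H_e$ of size $N$ and independent uniform signs,
\[
\Pr\Bigl(\lambda_{\max}\Bigl(\sum_e\epsilon_eH_e\Bigr)\ge z\Bigr)\le Ne^{-z^2/2\sigma^2},\qquad \sigma^2=\Bigl\|\sum_eH_e^2\Bigr\| .
\]
The Hermitian matrices $\sqrt{-1}A$ and $\sqrt{-1}M$ have symmetric spectra.
Their values of $\sigma^2$ are at most $\kappa$ and $k^2\kappa$, because $\|\gamma_{ij}\|\le k\kappa_{ij}$.
Take $z^2=2\kappa\log4nk$.
With probability at least $1/2$, we have $\|A\|<z$ and $\|M\|<kz$, so that $\|A\|\|M\|<1$.
Then $\pf(sA,M_\xi)^2=\det(1-sAM_\xi)$ is nonzero for $0\le s\le1$ and all $\xi$.
Since $\pf(0,M_\xi)=1$, it follows that $p(\xi)>0$.
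\end{proof}

The construction needs no optimization, and the inequality $\|A\|\|M\|<1$ certifies the positivity of all $k^n$ probabilities at once.
Some bound on $\kappa$ is necessary.
For uniform variables with values $\pm1$ and all correlations equal to $-\kappa/(n-1)$, the variance of the sum would be $n(1-\kappa)$.
No distribution has these tables when $\kappa>1$.

\section{Conclusion}\label{sec:conclusion}
We classified the analytic models of categorical and ordinal variables that satisfy (M1)--(M3).
Their conditional distributions fill either at most quadratically many or exponentially many dimensions.
In the first case, the generic member is a Pfaffian distribution, and the categories of each variable are encoded by a linear relation among Gaussian functions of Grassmann numbers.
In the second case, the model is not tractable unless the permanent has subexponential circuits.
Under that hypothesis, the Grassmann formalism is thus the only source of exact marginalization among these models.
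We also showed that it accommodates arbitrary consistent two-way tables when the total dependence is small.

The results have limits.
They concern exact computation and say nothing against approximate inference.
Kind (A) describes the distributions, and we do not claim that the change of parameters from $\theta$ to $\Sigma$ is efficient.
It remains open which strongly dependent tables Pfaffian distributions can reproduce, and whether the logarithm in Proposition~\ref{prop:tables} can be removed.

\appendix

\section{Symplectic representation of a trace}\label{app:rep}
Let $\KK$ be algebraically closed of characteristic zero.
Let $\cF$ be the free algebra without unit on symbols $X_{v,a}$, $(v,a)\in V\times K$, and let $*$ reverse words.
The ideal $\cF^2$ is spanned by the words of length at least two.
Let $\tau:\cF^2\to\KK$ be linear, with $\tau(gh)=\tau(hg)$ for $g,h\in\cF$ and $\tau(g^*)=\tau(g)$.
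For a square matrix $g$ over $\cF^2[[s]]$, put
\[
D(g)=\exp\Bigl(-\sum_{d\ge1}\frac{s^d}{2d}\,\tau(\tr g^d)\Bigr).
\]
Since $\tau\circ\tr$ is cyclic, the relation $1-sg=(1-sg')(1-sg'')$ implies $D(g)=D(g')D(g'')$.
On matrices, $*$ includes transposition.

We quote two classical theorems.
First, a finitely generated algebra whose elements are algebraic of bounded degree is finite-dimensional~\cite[Chapter~6]{Herstein}.
Second, let $GL$, $O$ or $Sp$ act on a direct sum of copies of its standard module and the dual module.
Then the invariants in the exterior algebra are generated by those of degree two~\cite[Theorem~2]{Howe}.

\begin{proposition}\label{prop:rep}
Suppose that, for each $v$, no nonempty sum of the elements $q_v(a)\in\KK$ vanishes, and that
\begin{equation}\label{eq:hyp}
\sum_aq_v(a)D(X_{v,a}u)=1\qquad\text{for all }u=u^*\in\cF .
\end{equation}
Then there are a matrix representation $\rho$ of $\cF$ and an invertible skew-symmetric matrix $\Omega$ such that $\tr\rho=\tau$ on $\cF^2$ and the matrices $\Omega\rho(X_{v,a})$ form a code for $q_v$.
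\end{proposition}

\begin{proof}
\emph{Step 1: polynomiality.}
Let $U=U^*$ be a matrix over $\cF$.
Let $Y$ be a sum of $L$ terms of the form $X_{v,a}zz^T$, where the $z$ are vectors over $\KK$.
We claim that $D(YU)$ is a polynomial in $s$ of degree at most $Lr$.

For any matrix $Y=Y^*$, the series $U'=U(1-sYU)^{-1}$ satisfies $U'=U'^*$.
With $Y'=X_{v,a}zz^T$ we have
\[
1-s(Y+Y')U=(1-sY'U')(1-sYU),\qquad D(Y'U')=D(X_{v,a}\,z^TU'z).
\]
Equation \eqref{eq:hyp} consists of homogeneous polynomial identities, so it also holds for $u=z^TU'z\in\cF[[s]]$.
Hence
\begin{equation}\label{eq:shift}
\sum_aq_v(a)\,D\bigl((Y+X_{v,a}zz^T)U\bigr)=D(YU).
\end{equation}
Take $Y=\sum_{i=1}^L\sum_ay_{i,a}X_{v_i,a}z_iz_i^T$.
The coefficient $f$ of $s^d$ in $D(YU)$ is homogeneous of degree $d$ in $y$.
By \eqref{eq:shift}, $\sum_aq_{v_i}(a)f(y+e_{i,a})=f(y)$.
Separating degrees gives $\sum_aq_{v_i}(a)\,\partial_{i,a}^{\,j}f=0$ for all $j\ge1$.
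By Lemma~\ref{lem:power}, $f$ has degree at most $r$ in the variables $y_{i,a}$ for each fixed $i$.
Thus $f=0$ if $d>Lr$, which proves the claim.

Now write $g\in\cF^2$ as $\sum_\alpha X_\alpha h_\alpha$ with $h_\alpha\in\cF$.
Let $Y_0$ be diagonal with entries $X_\alpha$, and let every entry in row $\alpha$ of $U_0$ be $h_\alpha$.
Then $\tr(Y_0U_0)^d=g^d$.
For
\[
Y=\begin{bmatrix}0&Y_0\\Y_0&0\end{bmatrix},\qquad
U=\begin{bmatrix}0&U_0^*\\U_0&0\end{bmatrix},
\]
we have $D(YU)=D(g)^2$, and $Y$ is a sum of $2k|V|$ terms of the required form.
So $D(g)^2$ is a polynomial $\sum_{i=0}^Mb_is^i$, where $M=2k|V|r$ and $b_0=1$.
In particular, the numbers $\tau(g^d)$, $d\ge1$, are the power sums of $M$ elements of $\KK$.

\emph{Step 2: a semisimple quotient.}
The set $\mathcal N=\{g\in\cF:\tau(gh)=0\text{ for all }h\in\cF^2\}$ is a two-sided ideal preserved by $*$.
Put $R=\cF/\mathcal N$.
For $g,h\in\cF^2$, differentiate $D(g+\varepsilon h)^2$ at $\varepsilon=0$.
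The coefficient of $s^{M+2}$ must vanish, which gives $\sum_ib_i\,\tau(g^{M+1-i}h)=0$.
So $\sum_ib_ig^{M+1-i}\in\mathcal N$.
Applying this to squares shows that all elements of $R$ are algebraic of bounded degree.
Therefore $R$ is finite-dimensional.

Suppose that $g\in\cF^2$ is nilpotent modulo $\mathcal N$.
Then the power sums $\tau(g^d)$ vanish for all large $d$, and hence $\tau(g)=0$.
If $g\in\cF$ represents an element of the radical of $R$, this applies to $gh$ for every $h\in\cF^2$, so $g\in\mathcal N$.
Thus $R$ is semisimple, and $\cF^2$ maps onto it.
The same observation shows that $\tau$ descends to $R$.
By Wedderburn's theorem, $R$ is a product of matrix algebras $M_{n_i}(\KK)$, and $\tau=\sum_ic_i\tr_i$.
If $R=0$, then $\tau=0$ and we take $\rho=0$.

\emph{Step 3: the symplectic form.}
A lift $g\in\cF^2$ of a rank-one idempotent in factor $i$ has $D(g)^2=(1-s)^{c_i}$.
By Step~1, $c_i$ is a nonnegative integer.
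Let $\rho$ be the representation on $E=\bigoplus_i\KK^{n_i}\otimes\KK^{c_i}$, so that $\tr\rho=\tau$.
We give $E$ a symplectic form for which $*$ is the adjoint.
There are three cases for the action of $*$ on a factor.
\begin{itemize}
\item It exchanges the factor with another one.
Their multiplicities are equal, and we pair their summands as dual spaces.
The group $GL_{c_i}$ acts on this pair.
\item It is the adjoint for an alternating form on $\KK^{n_i}$.
We put a nondegenerate symmetric form on $\KK^{c_i}$, with group $O_{c_i}$.
\item It is transposition in a suitable basis.
Some $X_\alpha$ has a nonzero symmetric image $W$ in this factor.
Choose $z$ with $z^TWz=1$, and lift $zz^T$ to an element $u=u^*$.
Then $D(X_\alpha u)=(1-s)^{c_i/2}$, so $c_i$ is even by Step~1.
We put a nondegenerate alternating form on $\KK^{c_i}$, with group $Sp_{c_i}$.
\end{itemize}
Let $\Omega$ be the matrix of the resulting form, and let $\mathcal G$ be the product of these groups.
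The group $\mathcal G$ is reductive and preserves $\Omega$.
Its commutant is $\rho(\cF)$, since the spaces $\KK^{c_i}$ are irreducible and pairwise nonisomorphic under it.

\emph{Step 4: the code condition.}
The matrices $\Omega\rho(X_{v,a})$ are skew-symmetric, and their forms $\beta_v(a)$ are $\mathcal G$-invariant.
So $\Psi=\sum_aq_v(a)\exp\beta_v(a)-1$ is an invariant linear functional on the exterior algebra of $E$.
The invariant bivectors have the matrices $\rho(u)\Omega^{-1}$ with $u=u^*$.
The pairing of $\exp\beta_v(a)$ with the exponential of $s$ times such a bivector is
\[
\pf\bigl(s\rho(u)\Omega^{-1},\,\Omega\rho(X_{v,a})\bigr)=D(X_{v,a}u).
\]
By \eqref{eq:hyp}, $\Psi$ vanishes on all powers of invariant bivectors.
These powers span all invariants, by polarization and the second quoted theorem applied to each factor of $\mathcal G$.
For a reductive group, an invariant functional that vanishes on the invariants is zero.
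Thus $\Psi=0$, which is \eqref{eq:code}.
\end{proof}

\section{Formulae for Pfaffian distributions}\label{app:formulae}
The coefficient of $\prod_{i\in I}\psi_i$ in $\exp\beta$ is $\Pf B_{II}$.
So \eqref{eq:code} says that $\sum_aq(a)\Pf B(a)_{II}=0$ for every nonempty $I$ of even size.
The Pfaffian of a block diagonal matrix is the product over its blocks.
Summing \eqref{eq:pfdist} over $\xi_j$ therefore removes all terms of \eqref{eq:pf} that meet block $j$.
The marginal distribution of $\xi_S$ has the same codes and the matrix $\Sigma_{SS}$.

Let $T$ be disjoint from $S$, and let the observed value $\xi_T$ have positive probability.
With $B_T=\bigoplus_{j\in T}B_j(\xi_j)$, the matrix $1-\Sigma_{TT}B_T$ is then invertible.
The conditional distribution of $\xi_S$ has the same $q_j$ and codes, and the skew-symmetric matrix
\[
\Sigma_{S|T}=\Sigma_{SS}+\Sigma_{ST}B_T(1-\Sigma_{TT}B_T)^{-1}\Sigma_{TS}.
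\]
Indeed, $\pf(\Sigma_{S\cup T,S\cup T},B_S\oplus B_T)=\pf(\Sigma_{TT},B_T)\pf(\Sigma_{S|T},B_S)$.
The squares of the two sides agree by the Schur complement formula, and the signs agree at $B_S=0$.

Finally, the size of a code can be bounded.
The forms $\beta(a)$ commute and satisfy $\sum_aq(a)\beta(a)^d=0$ for all $d\ge1$.
Lemma~\ref{lem:power} gives $\beta(a)^{r+1}=0$, so $B(a)$ has rank at most $2r$.
The column spaces of the $k$ matrices thus span a space of dimension at most $2rk\le k^3$.
For variable $j$, let the columns of $Q_j$ be a basis of this space, and write $B_j(a)=Q_jB_j'(a)Q_j^T$.
Then $B'_j$ is again a code.
With $Q=\bigoplus_jQ_j$, we have $\pf(\Sigma,B(\xi))=\pf(Q^T\Sigma Q,B'(\xi))$.
After padding with zeros, every Pfaffian distribution has a representation with $m=k^3$.

\end{document}
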